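\documentclass{article}
\usepackage[height=9in,width=6.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Multivariate Watson Distribution: A Short Proof of the Sra--Karp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To fit a Watson distribution by maximum likelihood, one must invert the logarithmic derivative of Kummer's function $M(a,c,\cdot)$. Sra and Karp (\emph{J.\ Multivariate Analysis}, 114, 2013, pp.~256--269) located the inverse by three closed-form bounds. We give a short, self-contained proof of their strict inequalities for all $c>a>0$. Inserting the weights $t$, $1-t$ and $t(1-t)$ into Euler's integral for $M$ produces three log-convex functions, and the log-convexity of each is one of the bounds. The proof needs only one integration by parts and the positivity of a variance. We also determine how precise the bounds are at the two ends of their range, correcting two of the six limits asserted in the original proof.
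\end{abstract}

\section{Introduction}
A bound that fits on one line can take pages to justify. This happens with the Watson distribution, the standard model for unit vectors whose sign carries no information \citep{MJ}. The maximum-likelihood estimate of its concentration $\kappa$ solves a transcendental equation. \citet[Theorem~3.2]{SK} bounded the solution by three elementary expressions $L$, $B$ and $U$, at the cost of a long calculation with Kummer functions.

We show that each of these bounds says that a certain variance is positive. The resulting proof is simpler in three respects: (i) the only identity it needs is Kummer's differential equation, which is derived in a line; (ii) all three bounds come from the same operation, taking two derivatives of a logarithm, so none has to be guessed or inverted; and (iii) one calculation serves both signs of $\kappa$.

\subsection{Related Work}
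The closest work is the original proof \citep[Appendix~A]{SK}. It first shows that the ratio $g=M'/M$ is increasing, using two lemmas on log-convexity in the \emph{parameters}. It then reduces the bound $L$ to a Tur\'an-type inequality, through several contiguous relations and a quadratic identity between Kummer functions. The bounds $B$ and $U$ are reached by solving quadratic inequalities, shifting parameters and squaring, with cases for the signs. Two ideas from that proof survive in ours: to use the monotonicity of $g$ at neighbouring parameters, and to factor $cr-a$ out of the solution of $g=r$. Arguments combining monotonicity with a recurrence go back at least to \citet{Amos} for Bessel ratios. \citet{KK} obtain further bounds for Kummer's function from Tur\'an-type inequalities.

A later line of work studies the Riccati equation satisfied by $g$. \citet[Appendix]{Seg16} uses it to prove monotonicity and square-root bounds. \citet{SH22} bound $g$ by related methods and extend the list of bounds for its inverse; see also \citet{SH24}. (Our account of their work follows the abstract of the first paper and the survey of \citet{Seg24}.) As that survey explains, the method compares the solution with a nullcline or a trial curve. One checks the monotonicity of the nullcline or the sign of a residual, examines an endpoint, and excludes a first crossing. Recurrences then give further bounds, and a bound on $g$ must be inverted to give one on $\kappa$. We use the same differential equation, but only to substitute for a derivative, and need none of these steps.

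Our ingredients are classical: Euler's integral, Kummer's equation, and the log-convexity of a Laplace transform. The contribution is the calculation in Theorem~\ref{thm:key}, which we have not seen elsewhere. In particular, it reaches the square-root bound $B$ directly, without passing through $L$. No inequality from the papers above is used.

\section{Background}
For $p\ge2$, the Watson density on the unit sphere of $\reals^p$, with unit axis $\bm\mu$ and concentration $\kappa\in\reals$, is a constant depending only on $p$ times
\[
 e^{\kappa(\bm\mu^T\bm x)^2}\big/M(\tfrac12,\tfrac p2,\kappa).
\]
Here $M(a,c,x)=\sum_{j\ge0}\frac{(a)_j}{(c)_j}\frac{x^j}{j!}$ is Kummer's function, and $(a)_j=\Gamma(a+j)/\Gamma(a)$. Throughout, we assume $c>a>0$ and write $b=c-a$. Expanding the exponential and evaluating the beta integrals gives Euler's formula
\begin{equation}\label{eq:euler}
 Z(x):=\int_0^1 t^{a-1}(1-t)^{b-1}e^{xt}\,dt=\frac{\Gamma(a)\Gamma(b)}{\Gamma(c)}\,M(a,c,x).
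\end{equation}

\subsection{Maximum Likelihood Estimation}
Given observations $\bm x_1,\dots,\bm x_n$ and an axis $\bm\mu$, put $r=n^{-1}\sum_i(\bm\mu^T\bm x_i)^2$. Up to an additive constant, the log-likelihood is $n(\kappa r-\log M(\frac12,\frac p2,\kappa))$. The likelihood equation for $\kappa$ is therefore the case $a=1/2$, $c=p/2$ of
\begin{equation}\label{eq:solve}
 \boxed{\quad g(a,c;\kappa):=\frac{M'(a,c,\kappa)}{M(a,c,\kappa)}=r,\qquad c>a>0,\quad 0<r<1.\quad}
\end{equation}
Primes denote derivatives in the last argument.

\section{Solving for $\kappa$}
We read \eqref{eq:solve} as an equation for a mean. For real $x$, let $T$ be a random variable on $(0,1)$ with density $t^{a-1}(1-t)^{b-1}e^{xt}/Z(x)$. In the Watson case, $T$ is the squared projection of an observation on the axis. Define three positive functions of $x$:
\begin{equation}\label{eq:rvw}
 r=\E T=Z'/Z=g(a,c;x),\qquad v=\Var T,\qquad w=\E[T(1-T)].
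\end{equation}
By Lemma~\ref{lem:id}, they satisfy
\begin{equation}\label{eq:id}
 r'=v,\qquad v+w=r(1-r),\qquad xw=cr-a.
\end{equation}
The theorems below follow from these identities and three inequalities between $v$ and $w$. The identities and the inequalities are proved in the appendix, directly from \eqref{eq:rvw}.

\subsection{Existence and Uniqueness}
\begin{theorem}\label{thm:exist}
The map $x\mapsto g(a,c;x)$ is an increasing bijection from $\reals$ onto $(0,1)$, and it sends $0$ to $a/c$.
\end{theorem}
\begin{proof}
By \eqref{eq:id}, $r'>0$ and $r(0)=a/c$. If $\ell$ is the limit of $r$ at $+\infty$ or at $-\infty$, then $r'=r(1-r)-(cr-a)/x$ tends to $\ell(1-\ell)$ there. Since $r$ is bounded, $\ell(1-\ell)=0$. The two limits are distinct, so they are $0$ and $1$.
\end{proof}
Thus \eqref{eq:solve} has exactly one solution $\kappa(r)$, whose sign is that of $cr-a$.

\subsection{Bounds on the solution $\kappa$}
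\begin{theorem}[Sra and Karp]\label{thm:bounds}
For $c>a>0$ and $0<r<1$, define
\begin{align*}
 L(r)&=\frac{cr-a}{r(1-r)}\left(1+\frac{1-r}{c-a}\right),\\
 B(r)&=\frac{cr-a}{2r(1-r)}\left(1+\sqrt{1+\frac{4(c+1)r(1-r)}{a(c-a)}}\right),\\
 U(r)&=\frac{cr-a}{r(1-r)}\left(1+\frac ra\right).
\end{align*}
The solution of \eqref{eq:solve} satisfies
\begin{enumerate}
\item $L(r)<\kappa(r)<B(r)<U(r)$ when $a/c<r<1$;
\item $L(r)<B(r)<\kappa(r)<U(r)$ when $0<r<a/c$;
\item $L(r)=B(r)=\kappa(r)=U(r)=0$ when $r=a/c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~3 is immediate from Theorem~\ref{thm:exist}. Let $r\ne a/c$, and evaluate $v$ and $w$ at $x=\kappa(r)\ne0$. Put
\[
 K=\frac{cr-a}{r(1-r)},\qquad \alpha=\frac ra,\qquad \beta=\frac{1-r}{b},\qquad z=\frac vw,
\]
and let $\zeta$ be the positive root of $\zeta(1+\zeta)=(c+1)\alpha\beta$. By \eqref{eq:id}, $K=xw/(v+w)$. Hence $K$ has the sign of $x$, and
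\begin{equation}\label{eq:four}
 L=K(1+\beta),\qquad \kappa=K(1+z),\qquad B=K(1+\zeta),\qquad U=K(1+\alpha).
\end{equation}
It remains to order the four positive numbers $\beta,z,\zeta,\alpha$. Theorem~\ref{thm:key} gives
\[
 x(rw-av)>0,\qquad x\bigl(bv-(1-r)w\bigr)>0,\qquad abv<(c+1)w^2.
\]
The first two inequalities say that $\beta<z<\alpha$ if $x>0$, and $\alpha<z<\beta$ if $x<0$. The third gives
\[
 z(1+z)=\frac{v\,r(1-r)}{w^2}<(c+1)\alpha\beta=\zeta(1+\zeta),
\]
so $z<\zeta$. Finally, let $m_-<m_+$ be $\alpha$ and $\beta$ in increasing order. Since $cm_-<a\alpha+b\beta=1$, we have $\zeta(1+\zeta)=m_+(cm_-+m_-)<m_+(1+m_+)$, so $\zeta<m_+$. Altogether,
\begin{equation}\label{eq:chain}
 \min(\alpha,\beta)<z<\zeta<\max(\alpha,\beta).
\end{equation}
Add $1$ and multiply by $K$. By \eqref{eq:four}, this is Part~1 if $x>0$ and Part~2 if $x<0$.
\end{proof}

\subsection{Asymptotic precision of the bounds}
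The theorem of Sra and Karp also calls the bounds asymptotically precise at $r=0$ and $r=1$. The exact statement is as follows.
\begin{theorem}\label{thm:asymp}
For $c>a>0$,
\[
 \left(\frac L\kappa,\frac B\kappa,\frac U\kappa\right)\longrightarrow
 \begin{cases}
  \bigl(1+\frac1{c-a},\ 1,\ 1\bigr)&\text{as } r\to0,\\[3pt]
  \bigl(1,\ 1,\ 1+\frac1a\bigr)&\text{as } r\to1.
 \end{cases}
\]
\end{theorem}
\begin{proof}
The pair $(\alpha,\beta)$ tends to $(0,1/b)$ and $(1/a,0)$, respectively. In both cases $0<z<\zeta<(c+1)\alpha\beta\to0$. Now take ratios in \eqref{eq:four}.
\end{proof}
So at each end all three bounds have the correct order of growth, and the two bounds adjacent to $\kappa$ are asymptotically equal to it. The proof in \citet{SK} asserts that all six limits equal $1$, on the ground that $U/L\to1$. This is a slip, since $U/L=(1+\alpha)/(1+\beta)$ tends to $1$ at neither end. Theorem~\ref{thm:asymp} agrees with the leading terms of the expansions in their Section~3.2.4, and with their Table~1.

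\section{Conclusions}
The bounds $U$, $L$ and $B$ express the positivity of the variance of $T$ after its density is weighted by $t$, $1-t$ and $t(1-t)$, respectively. Computing these three variances proves the Sra--Karp inequalities for all admissible parameters. The two orderings in their theorem are the single chain \eqref{eq:chain}, read in opposite directions. The same calculation also gives exact expressions for the errors of the bounds, recorded at the end of the appendix.

\appendix
\section{Mathematical Details}
We prove two classical facts, and then combine them to obtain the three inequalities used in Theorem~\ref{thm:bounds}.

\subsection{The Kummer ratio as a mean}
\begin{lemma}[Log-convexity]\label{lem:cvx}
Let $\rho$ be positive and integrable on $(0,1)$, and let $F(x)=\int_0^1\rho(t)e^{xt}\,dt$. Then $(\log F)''(x)$ is the variance of the density $\rho(t)e^{xt}/F(x)$. In particular, $(\log F)''>0$ on $\reals$.
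\end{lemma}
\begin{proof}
Since $t$ is bounded, we may differentiate under the integral. Thus $F'/F$ and $F''/F$ are the first two moments, and $(\log F)''=F''/F-(F'/F)^2$ is the variance. It is positive because a distribution with a density is not a point mass.
\end{proof}

\begin{lemma}\label{lem:id}
The identities \eqref{eq:id} hold for every real $x$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:cvx} with $F=Z$ gives $r'=v$. Adding $v=\E T^2-r^2$ and $w=r-\E T^2$ gives $v+w=r(1-r)$. Finally, as $a,b>0$,
\[
 0=\frac1Z\int_0^1\frac{d}{dt}\Bigl[t^a(1-t)^be^{xt}\Bigr]dt=\E\bigl[a-cT+xT(1-T)\bigr]=a-cr+xw.\qedhere
\]
\end{proof}
Since $w=(M'-M'')/M$, the last identity is Kummer's differential equation.

\subsection{Bounds on the variance}
\begin{theorem}[Three variances]\label{thm:key}
For every real $x\ne0$, the numbers
\begin{equation}\label{eq:key}
 \frac{rw-av}{x\,r^2},\qquad \frac{bv-(1-r)w}{x\,(1-r)^2},\qquad \frac{(c+1)w^2-abv}{x^2w^2}
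\end{equation}
are strictly positive.
\end{theorem}
\begin{proof}
Inserting the weights $t$, $1-t$ and $t(1-t)$ into the integral \eqref{eq:euler} gives the products
\[
 F_1=rZ,\qquad F_2=(1-r)Z,\qquad F_3=wZ,
\]
and Lemma~\ref{lem:cvx} applies to each. We have $Z'/Z=r$, $r'=v=r(1-r)-w$ and $w=(cr-a)/x$, where $cr-a\ne0$ because $w>0$. Therefore
\begin{alignat*}{3}
 (\log F_1)'&=r+\frac vr&&=1-\frac wr&&=1-\frac1x\Bigl(c-\frac ar\Bigr),\\
 (\log F_2)'&=r-\frac v{1-r}&&=\frac w{1-r}&&=\frac1x\Bigl(\frac b{1-r}-c\Bigr),\\
 (\log F_3)'&=r+\frac{cv}{cr-a}-\frac1x&&=r+\frac{cr(1-r)}{cr-a}-\frac{c+1}x&&=\frac{br}{cr-a}-\frac{c+1}x.
\end{alignat*}
Differentiate the last column, again using $r'=v$:
\begin{align*}
 0<(\log F_1)''&=\frac{cr-a}{x^2r}-\frac{av}{x\,r^2},\\
 0<(\log F_2)''&=\frac{bv}{x(1-r)^2}-\frac{cr-a}{x^2(1-r)},\\
 0<(\log F_3)''&=\frac{c+1}{x^2}-\frac{abv}{(cr-a)^2}.
\end{align*}
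On replacing $cr-a$ by $xw$, these are the three numbers \eqref{eq:key}.
\end{proof}

\paragraph{Note: Exact errors.} By \eqref{eq:euler}, the numbers \eqref{eq:key} equal $g'(a+1,c+1;x)$, $g'(a,c+1;x)$ and $g'(a+1,c+2;x)$. Substituting into \eqref{eq:four}, with $\kappa=\kappa(r)$, gives
\begin{align*}
 U-\kappa&=\frac{r\,\kappa^2}{a(1-r)}\,g'(a+1,c+1;\kappa),\\
 \kappa-L&=\frac{(1-r)\,\kappa^2}{br}\,g'(a,c+1;\kappa),\\
 (B-\kappa)(B+\kappa-K)&=\frac{(cr-a)^2\kappa^2}{ab\,r(1-r)}\,g'(a+1,c+2;\kappa).
\end{align*}
These formulas are not needed in the proofs above.
\end{document}
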